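\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sched}{\mathfrak{S}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\Avail}{\mathrm{Avail}}
\newcommand{\payoff}{\mathit{payoff}}
\newcommand{\prize}{\mathit{prize}}
\newcommand{\val}{\mathit{val}}
\newcommand{\hits}{\mathit{hits}}
\newcommand{\st}[1]{\mathit{#1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}

\title{Lower Bounds for the Synthesis of\\ Resilient Control Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A scheduler for a Markov decision process (MDP) with repair is resilient if it repairs every error almost surely, and does so within a cost bound $R$ with probability at least $\wp$. Baier et al.\ synthesize resilient schedulers of maximal availability by pairing each state with the pending error and the cost spent on it. For binary $R$ they obtain an exponential-time algorithm and a PSPACE lower bound.
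We prove four lower bounds, for non-negative integer costs and every fixed rational $\wp\in(0,1)$. The existence of a resilient scheduler is EXPTIME-complete, which also answers a question of Haase and Kiefer on cost-bounded reachability. With $m$ error states, all $m(R{+}1)+1$ memory elements of the construction are needed: with one element less, the best availability can drop from at least $1-\varepsilon$ to at most $\varepsilon$. For acyclic MDPs of size $N$ and $R$ polynomial in $N$, an exact linear program with the payoffs only in its objective needs $\Omega(mNR)$ inequalities in the worst case, which matches the known program. Finally, under the Strong Exponential Time Hypothesis, the maximal availability cannot be computed in time $O((mNR)^{1-\varepsilon})$.
\end{abstract}

\section{Introduction}

A system that has suffered an error can often be repaired in several ways. A quick fix may leave it in a degraded condition, whereas a thorough one may take too much time or energy. A controller has to meet the requirements on each single repair and still keep the system productive in the long run. To be useful, such a controller should be small, and it should be possible to compute it at reasonable expense.

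Baier, Dubslaff, Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak \cite{BDKKR} formalized this task for Markov decision processes (MDPs) with error, repair and operational states. They call a scheduler \emph{resilient} if, after every error, it returns to an operational state almost surely, and with probability at least $\wp$ at cost at most $R$. Among the resilient schedulers they find one with maximal \emph{availability}, that is, expected mean payoff. Their method extends the given MDP $\cM$ by a record of the pending error and of the cost accumulated since then, and solves linear programs over the extended MDP. With $\Err$ denoting the set of error states, the extended MDP has size of order
\[
   |\Err|\cdot|\cM|\cdot(R{+}1).
\]
The only complexity lower bound in \cite{BDKKR} is PSPACE-hardness for binary $R$. It leaves open whether exponential time is needed, and it says nothing about the factor $|\Err|$. This factor looks avoidable, since the identity of a past error has no influence on future transitions, costs or payoffs. In this paper we show that the whole product is inherent in the problem.

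\paragraph{Our Contribution.}
We prove the following for every fixed rational $\wp\in(0,1)$.
\begin{enumerate}
\item For binary $R$, the existence of a resilient scheduler is EXPTIME-complete, already with one error state.
\item The schedulers of \cite{BDKKR} have $|\Err|(R{+}1)+1$ memory elements. There are MDPs of size $O(|\Err|+R)$ in which this many elements give availability close to $1$, while every resilient scheduler with fewer elements has availability close to $0$. This holds even if memory updates are randomized.
\item For acyclic MDPs and polynomially bounded $R$, the linear program of \cite{BDKKR} has optimal worst-case size up to a constant factor, among all exact linear programs in which the payoffs occur only as weights in the objective. This result is unconditional.
\item Under the Strong Exponential Time Hypothesis (SETH), no algorithm computes the maximal availability in time $O((|\Err|\cdot|\cM|\cdot(R{+}1))^{1-\varepsilon})$. The hard instances belong to a class of bounded-depth MDPs on which this bound is tight, and on which mere existence can be decided without the factor $|\Err|$.
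\end{enumerate}
The constructions use general non-negative integer costs, as allowed in \cite{BDKKR}, and we make no claim about unit costs. The second one uses probabilities that are exponentially small in $|\Err|$. The last two results concern exact optimization.

\paragraph{Example.}
The following MDP shows why the identity of the error matters. Let $R=1$ and $\wp=1/2$. One of two errors $e_1,e_2$ occurs, each with probability $1/2$. Error $e_2$ always leads to a repair state $\st{rep}$. Error $e_1$ leads to $\st{rep}$ with probability $1/2$, and otherwise directly to an absorbing operational state with payoff $1$. No costs arise up to this point. In $\st{rep}$ there is a thorough repair, which costs $2$ and yields payoff $1$ forever, and a quick repair, which is free and yields payoff $0$ forever.

After $e_1$ the resilience requirement is met anyway, so the thorough repair is best. After $e_2$ the quick repair must be taken with probability $1/2$. This gives availability $3/4$. A resilient scheduler that knows only the state and the accumulated cost takes the quick repair with probability at least $1/2$ after both errors, and achieves at most $5/8$. Thus two errors can call for different trade-offs in the same state. We use this effect to build repair mechanisms that ask the scheduler which error has occurred and punish false answers.

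\paragraph{Related work.}
The PSPACE bound of \cite{BDKKR} comes from the cost problem of Haase and Kiefer \cite{HK}. They prove that problem EXPTIME-complete for Boolean combinations of cost constraints, using countdown games \cite{JLS}. For a single upper bound on the cost they prove PSPACE-hardness and leave EXPTIME-hardness open, because their technique would need a probability threshold with exponentially many digits \cite[Sect.~6]{HK}. Balaji et al.\ \cite{BKNPS} show that finding an optimal first action for a binary horizon is EXPTIME-complete. That problem compares two values with each other and involves no threshold. We are not aware of an earlier answer to the question of \cite{HK}. We obtain a short threshold by adapting the stationary initial delay of renewal theory \cite{Feller}.

It is well known that optimal policies of constrained MDPs depend on the initial state \cite{Haviv,Altman}. The memory needed to count steps in finite-horizon MDPs is studied in \cite{CI}. Conditional lower bounds for qualitative MDP objectives appear in \cite{CDHL}, and Abboud et al.\ \cite{ABHS} prove SETH-based bounds for the pseudo-polynomial problems Subset Sum and Bicriteria Path. These lower bounds have no counterpart of the factor $|\Err|$.

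Our bound on linear programs follows the method of Yannakakis \cite{Yannakakis} and uses the quadratic inequalities of Fiorini et al.\ \cite{FMPTW}. Its counting step is a variant, for larger alphabets, of the argument of Kaibel and Weltge \cite{KW}. Sinha \cite{Sinha} treats approximate versions of the same lopsided disjointness matrix, but loses a constant factor in the exponent, which we cannot afford. Of the two tests in Section~\ref{sec:quiz}, one is a quadratic scoring rule \cite{Brier}. The other borrows from \cite{HK} the idea of encouraging a scheduler to exhaust its budget by small probabilities that are linear in the costs.

\section{Notations and problem statement}

We write $[\varphi]$ for $1$ if the statement $\varphi$ holds and for $0$ otherwise. Running times refer to a random access machine.

\subsection{Markov decision processes with repair}

An MDP $\cM=(S,\Act,P,\sinit)$ has finite sets of states and actions, rational transition probabilities $P(s,\alpha,s')$ written in binary, and an initial state. Every state has an enabled action. The \emph{size} $|\cM|$ is the number of triples with $P(s,\alpha,s')>0$. A \emph{scheduler} maps each finite path to a distribution over the actions enabled in its last state.

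An \emph{MDP with repair} \cite{BDKKR} has in addition disjoint sets $\Err$ of error states and $\Op$ of operational states. We assume $\Err\ne\varnothing$. All other states are repair states. On every path, an operational state must occur between any two visits to $\Err$. Operational states carry a payoff in $\Nat$ and have cost $0$. The other states carry a cost in $\Nat$ and have payoff $0$. We call $\cM$ \emph{acyclic} if its only cycles are loops at absorbing operational states.

Let $R\in\Nat$ and $\wp\in(0,1]$. The repair of an error is \emph{on time} if an operational state is reached and the costs up to that point, including the cost of the error state, sum to at most $R$. A scheduler is \emph{resilient} if, conditioned on any finite path from $\sinit$ that has positive probability and ends in $\Err$, an operational state is reached almost surely and the repair is on time with probability at least $\wp$. The \emph{availability} of a scheduler is the expectation of $\liminf_{n}\frac1n\sum_{i<n}\payoff(s_i)$, where $s_0s_1\ldots$ are the states visited. Its supremum over all resilient schedulers is $\Avail^{\max}$.

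The \emph{existence problem} asks whether there is a resilient scheduler. The \emph{threshold problem} asks whether there is one whose availability is at least a given rational number.

\subsection{Memory and linear formulations}

A \emph{scheduler with $\mu$ memory elements} draws its initial element from a fixed distribution. It draws each action from a distribution that depends only on the current state and element. It draws the next element from a distribution that depends only on the current element and the transition just taken. Conditioning on the path turns it into an ordinary scheduler, to which resilience and availability refer.

\begin{definition}\label{def:lp}
Fix $R$, $\wp$ and an MDP with repair that has a resilient scheduler, but leave the payoffs open. A \emph{linear formulation} consists of a polyhedron $L=\{y: Ay\le a,\ A'y=a'\}$ and affine functions $\ell_t$ for $t\in\Op$ such that
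\[
   \max_{y\in L}\ \sum\nolimits_{t\in\Op}\payoff(t)\,\ell_t(y)\ =\ \Avail^{\max}
   \qquad\text{for every }\payoff\colon\Op\to\Nat .
\]
Its \emph{size} is the number of rows of $A$.
\end{definition}
Variables and equations are not counted. The coefficients may be arbitrary reals, and they need not be efficiently computable.

\subsection{The known upper bounds}\label{sec:upper}

The transformed MDP $\hat\cM$ of \cite{BDKKR} has the state space $S\cup(\Err\times S\times\{0,\dots,R\})$. By \cite[Theorem~1 and Proposition~1]{BDKKR}, the existence problem can be decided, and an optimal resilient scheduler computed, in time polynomial in $R$ and the input length. Moreover, this scheduler is memoryless in $\hat\cM$. Hence both of our decision problems are in EXPTIME.

Viewed in $\cM$, the scheduler has $|\Err|(R{+}1)+1$ memory elements. There is one for each pair of an error and a cost level, and one for the case that no deadline is running. (The count is quoted as $|\Err|\cdot R$ in \cite{BDKKR}. We need the precise number.)

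If $\cM$ is acyclic, the end components of $\hat\cM$ are its absorbing states. The final linear program of \cite[Sect.~3.2]{BDKKR} is then a linear formulation. Its inequalities are essentially one sign constraint per state-action pair of $\hat\cM$ and one resilience constraint per error, so its size is $O(|\Err|\cdot|\cM|\cdot(R{+}1))$.

\section{The results}

From now on, $\wp\in(0,1)$ is an arbitrary fixed rational, and $\rho=\min\{\wp,1-\wp\}$.

\begin{theorem}\label{thm:exp}
If $R$ and the costs are encoded in binary, the existence problem and the threshold problem are EXPTIME-complete. Hardness holds with a single error state.
\end{theorem}

\begin{theorem}\label{thm:mem}
For all $m\ge1$, $R\ge0$ and $\varepsilon>0$ there is an MDP with repair that has $m$ error states, size $O(m+R)$ and payoffs in $\{0,1\}$, such that
\begin{enumerate}
\item[(a)] some deterministic resilient scheduler with $m(R{+}1)+1$ memory elements has availability at least $1-\varepsilon$, and
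\item[(b)] every resilient scheduler with at most $m(R{+}1)$ memory elements has availability at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lp}
Let $N\ge2$, $1\le m\le N$ and $R\ge1$ be integers, and let $k=4+\lceil 2\log(R{+}1)/\log N\rceil$. There is an acyclic MDP with repair that has at most $m$ error states, size $O(k^2N)$ and a resilient scheduler, and whose linear formulations for the cost bound $R$ all have size at least
\[
    4^{-k}\cdot m\cdot N\cdot(R{+}1).
\]
\end{theorem}

If $R$ is bounded by a fixed polynomial in $N$, then $k$ is bounded, and Theorem~\ref{thm:lp} matches Section~\ref{sec:upper} up to a constant factor. At the other extreme, a constant $N\ge2^{4/\varepsilon}$ gives MDPs of size $O(\log^2R)$ that need $\Omega(R^{1-\varepsilon})$ inequalities.

For the last theorem, call an instance \emph{$d$-shallow} if it has two properties. First, every path from $\sinit$ contains at most one error and reaches an absorbing operational state within $d$ steps. Second, $R$, the costs, the payoffs and a common denominator of all transition probabilities are at most $|\cM|^d$.

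\begin{theorem}\label{thm:time}
\begin{enumerate}
\item[(a)] Let $k_e,k_c\ge1$ and $k_s\ge\max\{k_e,2\}$ be integers. There is a $d$ such that, unless SETH fails, for no $\varepsilon>0$ can the threshold problem be solved in time
$O\bigl((|\Err|\cdot|\cM|\cdot(R{+}1))^{1-\varepsilon}\bigr)$
on $d$-shallow instances with $|\Err|=n^{k_e}$, $|\cM|=n^{k_s+o(1)}$ and $R+1=n^{k_c}$.
\item[(b)] For each fixed $d$, up to factors polylogarithmic in $|\cM|$, the existence problem for $d$-shallow instances can be solved in time $|\cM|\cdot(R{+}1)$, and $\Avail^{\max}$ can be computed in time $|\Err|\cdot|\cM|\cdot(R{+}1)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:exp} and~\ref{thm:mem} are proved in Sections~\ref{sec:exp} and~\ref{sec:mem}. In Section~\ref{sec:quiz} we build an MDP whose maximal availability averages the optima of many small decision problems, one for each combination of an error, a cost level and a state from a given set. Theorems~\ref{thm:lp} and~\ref{thm:time}(a) are derived from it in Sections~\ref{sec:lp} and~\ref{sec:time}. A counting lemma and Theorem~\ref{thm:time}(b) are proved in the appendix.

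In all constructions, to \emph{pay} $c$ means to pass through a fresh repair state of cost $c$. Unspecified costs and payoffs are $0$, and a state has a single action unless a choice is mentioned.

\subsection{Hardness for exponential time}\label{sec:exp}

A \emph{countdown game} is a finite directed graph with positive integer edge weights, together with a start vertex $v_0$ and a number $T$. Play begins in $(v_0,T)$. In a configuration $(v,t)$ with $t>0$, Player~1 names a weight $d\le t$ of some edge leaving $v$, and loses if there is none. Player~2 selects an edge of weight $d$ from $v$ to some $v'$, and play continues in $(v',t-d)$. Player~1 wins when the counter $t$ is $0$. For binary numbers, deciding the winner is EXPTIME-complete \cite{JLS}.

Fix a game with a nonempty set $D$ of weights. Let $C=\max D$ and $R=T+C$, and let $c$ denote a uniformly random element of $D$. We let the accumulated cost follow a random walk that the scheduler cannot influence. The game is simulated for as long as the steps of the walk happen to agree with the weights named by the scheduler. A random initial cost makes the walk visit all levels $0,\dots,R$ with the same probability, and this keeps the threshold short.

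\paragraph{The construction.}
There is one operational state $\st{op}$, which is absorbing. The vertices of the game and a further state $\st{free}$ are repair states. A visit to a vertex or to $\st{free}$ is called a \emph{tick}. At a vertex $v$, the actions are $\st{stop}$ and the weights of the edges leaving $v$. At every tick, each of the following happens with probability $1/2$.
\begin{itemize}
\item The MDP \emph{continues}. It draws $c$ and pays it. If the state is a vertex $v$ and the chosen action is the weight $c$, it follows a uniformly random edge of weight $c$ from $v$. Otherwise it goes to $\st{free}$.
\item The MDP \emph{exits}. It pays the final cost given in the table and goes to $\st{op}$.
\end{itemize}
If the cost accumulated before a tick is $a$, we call $t=T-a$ its \emph{counter}. An exit is on time exactly if the final cost is at most $t+C$. This gives the last column.
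\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & \text{final cost} & \text{probability of being on time}\\ \hline
\text{state }\st{free} & 0\text{ or }C{+}1\text{, equally likely} & u(t):=\tfrac12[t\ge -C]+\tfrac12[t\ge1]\\[2pt]
\text{action }d\in D & C{+}1 & [t\ge1]\\[2pt]
\text{action }\st{stop} & C\text{ or }R{+}1\text{, equally likely} & \tfrac12[t\ge0]
\end{array}
\]
All entries of the last column are at most $u(t)$. Call an action \emph{tight} if its entry equals $u(t)$. For $t\ge-C$, a weight is tight exactly if $t\ge1$, and $\st{stop}$ is tight exactly if $t=0$.

Let $\Lambda=R+1+\mathbb{E}[c]$. From a state $\st{start}$, the MDP pays an initial cost $\Delta$ with
\[
   \Pr(\Delta=a)\ =\ \frac{1+\Pr(c>a)}{\Lambda}\qquad(0\le a\le R).
\]
It then goes to $v_0$ if $\Delta=0$, and to $\st{free}$ otherwise.

This can be done with polynomially many states. We take $\Delta=0$ with probability $2/\Lambda$ and a uniform element of $\{1,\dots,R\}$ with probability $R/\Lambda$. For each $d\in D$, we take a uniform element of $\{1,\dots,d-1\}$ with probability $(d-1)/(|D|\Lambda)$. These probabilities sum to $1$. To pay a uniform element of an interval, split the interval into logarithmically many blocks whose lengths are powers of two. Select a block with probability proportional to its length and pay its least element. Then toss a fair coin for each binary digit of the offset.

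\begin{lemma}\label{lem:walk}
Under every scheduler started in $\st{start}$, and for each $a\in\{0,\dots,R\}$, a tick with accumulated cost $a$ occurs with probability $2/\Lambda$.
\end{lemma}
\begin{proof}
Let $f(a)$ be this probability. Weights are positive, so a path has at most one such tick. The decision to continue and the step $c$ do not depend on the action. By induction on $a$,
\[
 f(a)=\Pr(\Delta=a)+\frac12\sum_{d\in D,\,d\le a}\frac{f(a-d)}{|D|}
     =\frac{1+\Pr(c>a)}{\Lambda}+\frac{\Pr(c\le a)}{\Lambda}=\frac2\Lambda .
\]
\qed
\end{proof}

\begin{lemma}\label{lem:game}
Let $\theta=(R+T+1)/(2\Lambda)$. Some scheduler reaches $\st{op}$ from $\st{start}$ at cost at most $R$ with probability at least $\theta$ if and only if Player~1 wins.
\end{lemma}
\begin{proof}
Sum over the tick at which the MDP exits. By Lemma~\ref{lem:walk}, the probability in question is at most
\[
   \sum_{a=0}^{R}\frac2\Lambda\cdot\frac12\cdot u(T-a)
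   \ =\ \frac1\Lambda\Bigl(\frac{R+1}2+\frac T2\Bigr)\ =\ \theta .
\]
Equality holds exactly if the scheduler uses only tight actions at all ticks that it reaches with positive probability.

If Player~1 wins, the scheduler follows a winning strategy at the vertices and chooses $\st{stop}$ when the counter is $0$. All its actions are tight.

Conversely, suppose that all actions used are tight. We show by induction on $t\ge-C$ that if a vertex $v$ is reached with counter $t$ with positive probability, then $t\ge0$ and Player~1 wins from $(v,t)$. For $-C\le t<0$ no action is tight, so this case does not occur. The case $t=0$ is trivial. For $t\ge1$ the scheduler uses some weight $d$. Every successor of $v$ along an edge of weight $d$ is then reached with positive probability, with counter $t-d\ge-C$. By induction, $d$ is a legal and winning move. The claim applies to $(v_0,T)$ because $\Pr(\Delta=0)>0$.
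\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exp}.}
Add a new initial state, which is the only error state. It goes to $\st{start}$ with probability $\rho$ and to $\st{op}$ with probability $\wp-\rho\theta$. Otherwise it pays $R+1$ and goes to $\st{op}$. These are probabilities because $0\le\theta\le1$. Every scheduler reaches $\st{op}$ almost surely, since each tick exits with probability $1/2$. By Lemma~\ref{lem:game}, a resilient scheduler exists exactly if Player~1 wins. The reduction takes polynomial time. For the threshold problem, use the threshold $0$. Membership in EXPTIME was recalled in Section~\ref{sec:upper}.
\qed

\medskip
Charging the cost of each state to its outgoing transitions turns this MDP into a cost process in the sense of \cite{HK}. Together with the upper bound of \cite[Proposition~1]{HK}, we obtain the answer to their question.

\begin{corollary}
The cost problem of \cite{HK} is EXPTIME-complete for atomic cost formulas $x\le B$, for every fixed rational probability threshold in $(0,1)$.
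\end{corollary}

\subsection{The memory of resilient schedulers}\label{sec:mem}

We now prove Theorem~\ref{thm:mem}. Let $\mu=m(R{+}1)+1$. Let $G\ge2$ be an integer so large that $\beta:=G^{-2}\le\min\{\wp,(1-\wp)/2,1/m\}$. For $1\le i\le m$ put
\[
  \pi_i=\tfrac14G^{2-2i},\qquad
  \phi_i=G^{2i-2m-2},\qquad
  \sigma_i=\frac1{R+1}\sum_{z=0}^R\frac12\Bigl(\frac im+1-\frac z{R+1}\Bigr),
\]
and let $\phi_0=0$ and $\tau=G^{-2m-1}$. The error states are $e_1,\dots,e_m$. The operational states are $\sinit$ and two absorbing states $\st{up}$ and $\st{down}$. Only $\st{up}$ has payoff $1$, so the availability is the probability of reaching $\st{up}$. The transitions are as follows.
\begin{itemize}
\item From $\sinit$, go to $\st{up}$ with probability $\tau$ and to $e_i$ with probability $\pi_i$. Otherwise stay.
\item From $e_i$, go to $\st{draw}$ with probability $\beta$ and to $\sinit$ with probability $\wp-\beta\sigma_i$. Otherwise pay $R+1$ and go to $\st{ask}$. This last branch is called \emph{overdue}. It has probability at least $(1-\wp)/2$.
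\item From $\st{draw}$, pay a uniformly random $z\in\{0,\dots,R\}$ and go to $\st{ask}$.
\item From $\st{ask}$, go to $\st{which}$ or to $\st{spent}$, with probability $1/2$ each.
\item In $\st{which}$, the scheduler chooses $g\in\{0,\dots,m\}$. Go to $\st{down}$ with probability $\phi_g$ and to $\sinit$ with probability $g/m-\phi_g$. Otherwise pay $R+1$ and go to $\sinit$.
\item In $\st{spent}$, the scheduler chooses $y\in\{0,\dots,R\}$. Pay $R-y$ with probability $1-y/(R{+}1)$, and $R+1$ otherwise. Then go to $\sinit$.
\end{itemize}
This is an MDP with repair of size $O(m+R)$, and every repair ends after a bounded number of steps. A \emph{round} starts at a visit to $\sinit$ and ends at the next operational state. Suppose that $\st{ask}$ is reached at cost $z\le R$ and that the scheduler would choose $g$ in $\st{which}$ and $y$ in $\st{spent}$. Then the repair is on time with probability
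\begin{equation}\label{eq:reply}
   \frac12\Bigl(\frac gm+[z\le y]\Bigl(1-\frac y{R+1}\Bigr)\Bigr).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:mem}(a).}
The scheduler stores $(i,0)$ on leaving $e_i$ for $\st{draw}$, and then records the cost $z$ that is drawn. It chooses $g=i$ and $y=z$. On an overdue branch it uses one further memory element and chooses $g=y=0$. By \eqref{eq:reply}, each repair is on time with probability $\beta\sigma_i+(\wp-\beta\sigma_i)=\wp$. A round ends in $\st{up}$ with probability $\tau$, and in $\st{down}$ with probability $\sum_i\pi_i\beta\phi_i/2=\tau m/(8G)$. So the availability is at least $1-m/(8G)$, which is at least $1-\varepsilon$ for large $G$.
\qed

\begin{lemma}\label{lem:round}
Consider a resilient scheduler with fewer than $\mu$ memory elements. Conditioned on any path of positive probability that ends in $\sinit$, the next round ends in $\st{down}$ with probability at least $\kappa:=(1-\wp)G^{-2m}/(16\mu^3)$.
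\end{lemma}
\begin{proof}
Fix the path. We consider $\mu$ ways of extending it to $\st{ask}$, called \emph{situations}. For each pair $(i,z)$ there is the extension through $e_i$ and $\st{draw}$ at cost $z$. The last situation is the overdue branch of $e_1$.

The memory element held in $\st{ask}$ determines the distribution of $g$ if $\st{which}$ comes next, and that of $y$ if $\st{spent}$ comes next. Draw both independently and call $(g,y)$ the \emph{reply}. A reply is \emph{right} for the situation $(i,z)$ if it equals $(i,z)$, and for the overdue situation if $g=0$. No reply is right for two situations. So, for a fixed memory element, the probabilities of being right for the various situations sum to at most $1$.

In each situation, the probability of a right reply is a weighted average of these probabilities over the memory elements, and hence at most their sum. Summed over all situations, it is therefore at most $\mu-1$. Consequently, in some situation the reply is wrong with probability at least $1/\mu$.

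If this is the overdue situation, then $g\ge1$ with probability at least $1/\mu$ there. The round then ends in $\st{down}$ with probability at least
\[
   \pi_1\cdot\frac{1-\wp}2\cdot\frac12\cdot\frac1\mu\cdot\phi_1\ \ge\ \kappa .
\]

Otherwise it is a situation of the form $(i,z)$. Keep this $i$ fixed. Let $W$ be the probability of a wrong reply in situation $(i,z)$, summed over all $z$. Let $H$ be the corresponding sum for the event $g>i$. Then $W\ge1/\mu$. Put
\[
  \Gamma\ =\ \frac{g-i}m+[z\le y]\Bigl(1-\frac y{R+1}\Bigr)-\Bigl(1-\frac z{R+1}\Bigr).
\]
By \eqref{eq:reply}, resilience at $e_i$ after the fixed path says that the expectations of $\Gamma$ in the situations $(i,z)$ have a non-negative sum. The last two terms of $\Gamma$ together are $0$ if $y=z$, and at most $-1/(R{+}1)$ otherwise. Hence $\Gamma=0$ for a right reply, $\Gamma\le1$ if $g>i$, and $\Gamma\le-1/(\mu-1)$ for every other wrong reply. It follows that $0\le H-(W-H)/(\mu-1)$, that is, $H\ge W/\mu\ge\mu^{-2}$. In particular $i<m$, and the round ends in $\st{down}$ with probability at least
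\[
   \pi_i\cdot\frac{\beta}{R+1}\cdot\frac12\cdot H\cdot\phi_{i+1}
   \ \ge\ \frac{G^{-2m}}{8(R+1)\mu^2}\ \ge\ \kappa .
\]
\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:mem}(b).}
Let $r$ be the expected number of rounds. The state $\st{up}$ is reached with probability $\tau r$. By Lemma~\ref{lem:round}, the state $\st{down}$ is reached with probability at least $\kappa r$, so $r\le1/\kappa$. The availability is thus at most $\tau/\kappa=16\mu^3/((1-\wp)G)$, which is at most $\varepsilon$ for large $G$.
\qed

\subsection{Embedding a quiz into a repair mechanism}\label{sec:quiz}

Let $X=X_1\times\dots\times X_k$, where $X_i=\{0,\dots,n_i-1\}$ and $1\le n_i\le n$. Partition the positions $1,\dots,k$ into nonempty sets $I_e,I_s,I_c$, and split a word $x\in X$ accordingly as $x=(e,j,z)$. The MDP will represent $e$ by an error, $j$ by a state and $z$ by the accumulated cost. We number the values of $e$ as $1,\dots,m$. We identify the values of $z$ with $0,\dots,Z-1$ by mixed-radix notation $z=\sum_{i\in I_c}z_iB_i$, so that $\sum_{i\in I_c}(n_i-1)B_i=Z-1$.

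A \emph{claim} is either the trivial statement or a statement ``$x_i=u$'' with $i\in I_e\cup I_c$ and $u\in X_i$. A \emph{quiz} $\cQ$ consists of the following data.
\begin{itemize}
\item There is a finite set of \emph{questions}, each with its own finite set of \emph{answers}. Every answer carries two claims, and it is \emph{correct} for $x$ if $x$ satisfies both. Every question must have a correct answer for every $x$.
\item For each $j$ there is a finite nonempty set of \emph{moves}. A move is a rational probability distribution over the questions.
\end{itemize}
The size $|\cQ|$ is the number of answers plus the sum of the support sizes of all moves. A \emph{prize function} assigns to each answer a number in $\{0,\dots,B\}$, for a fixed $B\ge1$. The value of a word $x=(e,j,z)$ is
\[
  \val(x)=\max_{\nu\text{ move of }j}\ \sum_q\nu(q)\cdot
  \max\{\prize(w): w\text{ answers }q\text{ and is correct for }x\}.
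\]

\paragraph{The construction.}
Let $R\ge Z-1$ and $K=Bm^2Z^2$. For $0\le y<Z$ with digits $y_i$, and for $1\le e\le m$, put
\[
   h(y)=\prod_{i\in I_c}\Bigl(1-\frac{y_iB_i}{Z^2}\Bigr),\qquad
   \sigma_e=\frac15\Bigl(1+\frac{2e}m+2\bar h\Bigr).
\]
Here $\bar h=\prod_{i\in I_c}(1-(n_i-1)B_i/(2Z^2))$ is the average of $h$.

The MDP $\cM_\cQ$ has error states $1,\dots,m$, each of cost $R+1-Z$. Its operational states are $\sinit$ and the following absorbing states: $\st{up}$ with payoff $K$, $\st{down}$ with payoff $0$, and a state $t_w$ with payoff $\prize(w)$ for each answer $w$. A repair state $\st{late}$ of cost $R+1$ leads to $\st{up}$. A run proceeds as follows.
\begin{enumerate}
\item From $\sinit$, go to a uniformly random error $e$. From $e$, enter the quiz with probability $\rho$, go to $\st{up}$ with probability $\wp-\rho\sigma_e$, and otherwise go to $\st{late}$.
\item On entering the quiz, pay $z_iB_i$ for a uniformly random $z_i\in X_i$, for each $i\in I_c$ in turn. Then go to the state of a uniformly random $j$.
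\item The scheduler chooses a move of $j$. A question is drawn from this move, and the scheduler chooses an answer $w$ to it.
\item Take one of five equally likely branches. One leads to $t_w$. The others lead to the \emph{error test} and to the \emph{cost test} of each of the two claims of $w$.
\item In the error test of a claim, the scheduler chooses $g\in\{1,\dots,m\}$. If the claim concerns $I_e$, then $g$ must satisfy it. With $p=g/m$, go to $\st{down}$ with probability $p^2$, to $\st{up}$ with probability $p-p^2$, and otherwise to $\st{late}$.
\item In the cost test of a claim, the scheduler chooses a digit $y_i\in X_i$ for each $i\in I_c$ in turn. If the claim is ``$x_i=u$'', then $y_i$ must be $u$. After each choice, go to $\st{late}$ with probability $y_iB_i/Z^2$, and otherwise pay $(n_i-1-y_i)B_i$. After the last payment go to $\st{up}$.
\end{enumerate}
The states in steps 2--6 do not record $e$, and those in steps 3--6 do not record $z$. There is one state per question. Claims that impose the same restriction on a test share that test. So the error tests have at most $km$ actions in total, and there are at most $kn$ cost tests of size $O(kn)$ each. Hence $\cM_\cQ$ is an acyclic MDP with repair of size
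\begin{equation}\label{eq:size}
    |\cM_\cQ|\ =\ O(|\cQ|+km+k^2n^2).
\end{equation}
Each path from $\sinit$ contains one error and is absorbed after $O(k)$ steps. The prizes affect only the payoffs.

Call a scheduler \emph{honest} if it gives only answers that are correct for the word $x=(e,j,z)$ drawn in steps 1 and 2, and chooses $g=e$ and $y=z$ in the tests. Let
\[
   A_0\ =\ \frac Km\sum_{e=1}^m\Bigl(1-\frac\rho5-\frac{2\rho e^2}{5m^2}\Bigr).
\]

\begin{lemma}\label{lem:quiz}
For every prize function the following hold.
\begin{enumerate}
\item[(a)] Every honest scheduler is resilient. Its availability is $A_0+\rho V/5$, where $V$ is the expected prize of its answer given that the quiz is entered.
\item[(b)] $\displaystyle\Avail^{\max}=A_0+\frac{\rho}{5|X|}\sum_{x\in X}\val(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After step 2 the accumulated cost is $R+1-Z+z\le R$. So the branch to $t_w$ is on time, and an error test is on time with probability $g/m$. A cost test with digits $y$ avoids $\st{late}$ with probability $h(y)$, and in that case the total cost is $R+z-y$. It is therefore on time with probability $[z\le y]\,h(y)$.

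For an honest scheduler it follows that error $e$ is repaired on time with probability $\rho\sigma_e+(\wp-\rho\sigma_e)=\wp$. After $e$, some state $t_w$ is reached with probability $\rho/5$, the state $\st{down}$ with probability $2\rho e^2/(5m^2)$, and $\st{up}$ otherwise. This proves (a).

For (b) we give each error its own Lagrange multiplier $\lambda_e=2Ke/m$ and consider the random variable
\[
   Y\ =\ (\text{payoff of the absorbing state reached})+\lambda_e\bigl([\text{on time}]-\wp\bigr).
\]
The availability of a resilient scheduler is at most $\mathbb{E}[Y]$, with equality for honest schedulers. Given that the quiz is entered, $x$ is uniform in $X$, so by (a) the best honest scheduler attains the right-hand side of (b). It remains to show that $\mathbb{E}[Y]$ is maximized, over all schedulers, by an honest one. Fix $x=(e,j,z)$.

In an error test, the choice $g$ gives $Y+\lambda_e\wp$ the expectation
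\[
   K\Bigl(1-\frac{g^2}{m^2}\Bigr)+\lambda_e\frac gm
   \ =\ K\Bigl(1+\frac{e^2}{m^2}\Bigr)-K\,\frac{(g-e)^2}{m^2}.
\]
So $g=e$ is best, and any other choice loses at least $K/m^2\ge B$.

In a cost test, the only chance event between two choices ends the test. The behavior of a scheduler thus amounts to a distribution over $y$. The choice $y$ gives $Y+\lambda_e\wp$ the expectation $K+\lambda_e[z\le y]\,h(y)$. By the Bonferroni inequalities,
\[
   1-\frac y{Z^2}\ \le\ h(y)\ \le\ 1-\frac y{Z^2}+\frac{y^2}{2Z^4}
   \ \le\ 1-\frac y{Z^2}+\frac1{2Z^2}.
\]
Hence $h(z)-h(y)\ge1/(2Z^2)$ for $y>z$. Also $h(z)\ge3/4\ge1/(2Z^2)$, which covers $y<z$. So $y=z$ is best, and any other choice loses at least $\lambda_e/(2Z^2)\ge B$.

A correct answer permits the best choice in all four tests. An incorrect answer excludes it in at least one test, and so loses at least $B/5$ there in expectation. Its prize gains at most $B/5$. Replacing it by a correct answer, which always exists, and making the best choices in the tests therefore does not decrease $\mathbb{E}[Y]$.
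\qed
\end{proof}

\subsection{The size of linear formulations}\label{sec:lp}

Let $\mathcal F$ be the set of tuples $F=(F_1,\dots,F_k)$ with $F_i\subseteq X_i$. For $x\in X$, let $\hits(x,F)$ be the number of positions with $x_i\in F_i$. A \emph{rectangle} is a set $\mathcal A\times\mathcal B$ with $\mathcal A\subseteq X$ and $\mathcal B\subseteq\mathcal F$. It is \emph{admissible} if it contains no pair with exactly one hit. The next lemma is proved in Appendix~\ref{app:rect}.

\begin{lemma}\label{lem:rect}
At least $\prod_{i=1}^k(n_i/2)$ admissible rectangles are needed to cover all pairs without hits.
\end{lemma}

Definition~\ref{def:lp} speaks only about optimal values. We first observe that a linear formulation nevertheless represents every resilient scheduler.

\begin{lemma}\label{lem:points}
Let $(L,\ell)$ be a linear formulation for an acyclic MDP with repair, and let $v\in\Real^{\Op}$ be the distribution of the absorbing state reached under a resilient scheduler. Then $\ell(y)=v$ for some $y\in L$.
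\end{lemma}
\begin{proof}
The polyhedron $\ell(L)$ is the sum of a polytope and a cone. Each $\ell_t$ is bounded above on $L$, so the cone consists of non-positive vectors. Hence $u\mapsto\max_{y\in L}u\cdot\ell(y)$ is finite and continuous on $\Real_{\ge0}^{\Op}$. For integer vectors $u\ge0$ it is at least $u\cdot v$, the availability of the scheduler under the payoffs $u$. By scaling and continuity, this holds for all $u\ge0$. So no hyperplane separates $v$ from the polyhedron $\ell(L)-\Real_{\ge0}^{\Op}$, and some $y\in L$ satisfies $\ell(y)\ge v$. Setting all payoffs to $1$ shows $\sum_t\ell_t(y)\le1=\sum_tv_t$. Therefore $\ell(y)=v$.
\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lp}.}
Take $m,N,R,k$ from the theorem. Let $I_e$ consist of two positions with $n_i=\lfloor\sqrt m\rfloor$, let $I_s$ consist of two positions with $n_i=\lfloor\sqrt N\rfloor$, and let $I_c$ consist of $k-4$ positions with $n_i=\lfloor(R{+}1)^{1/(k-4)}\rfloor$. Then there are at most $m$ errors, $Z\le R+1$, all $n_i$ are at most $\sqrt N$, and
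\begin{equation}\label{eq:words}
   |X|\ \ge\ 2^{-k}\,mN(R{+}1).
\end{equation}

Each $j$ has two moves. The move $\st{pass}$ leads to a question with a single answer $w_0$, whose claims are trivial. The move $\st{play}$ draws $(i,i')\in\{1,\dots,k\}^2$ uniformly. The resulting question consists of $(i,i')$ and the letters of $j$ at those of the two positions that lie in $I_s$. Its answers are the tuples $(i,u,i',u')$ with $u\in X_i$ and $u'\in X_{i'}$ that agree with these letters. Such an answer claims ``$x_i=u$'' and ``$x_{i'}=u'$'', where a claim about $I_s$ is replaced by the trivial one. For the word $x$, the only correct answer to the question drawn is $(i,x_i,i',x_{i'})$. We have $|\cQ|=O(k^2N)$, so $|\cM_\cQ|=O(k^2N)$ by \eqref{eq:size}.

Let $B=2k^2$. For $F\in\mathcal F$ define a prize function by $\prize_F(w_0)=k^2$ and
\[
  \prize_F(i,u,i',u')\ =\ k^2-\bigl(k[u\in F_i]-1\bigr)\bigl(k[u'\in F_{i'}]-1\bigr).
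\]
For the word $x$, playing and answering correctly yields the expected prize
\[
   k^2-\frac1{k^2}\Bigl(\sum_{i=1}^k\bigl(k[x_i\in F_i]-1\bigr)\Bigr)^2
   \ =\ k^2-(\hits(x,F)-1)^2 .
\]
Thus $\val(x)=k^2$. Let $\sched_x$ be the honest scheduler that plays if the word drawn is $x$ and passes otherwise. It does not depend on $F$. By Lemma~\ref{lem:quiz} it is resilient, and under $\prize_F$ its availability falls short of $\Avail^{\max}$ by $\rho(\hits(x,F)-1)^2/(5|X|)$.

Now consider a linear formulation with inequalities $A_ly\le a_l$ for $l=1,\dots,r$. Let $y^x\in L$ represent $\sched_x$ as in Lemma~\ref{lem:points}. By linear programming duality, for each $F$ there are numbers $\xi_l(F)\ge0$ such that the gap between the optimum and the objective value at any $y\in L$ is $\sum_l\xi_l(F)(a_l-A_ly)$. Hence
\[
   \frac{\rho}{5|X|}\,(\hits(x,F)-1)^2\ =\ \sum_{l=1}^r\xi_l(F)\,(a_l-A_ly^x),
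\]
and all summands are non-negative. So the $r$ rectangles $\{x: A_ly^x<a_l\}\times\{F:\xi_l(F)>0\}$ are admissible and cover all pairs without hits. Lemma~\ref{lem:rect} and \eqref{eq:words} give $r\ge2^{-k}|X|\ge4^{-k}mN(R{+}1)$.
\qed

\subsection{A lower bound on the running time}\label{sec:time}

In the \emph{$k$-orthogonal vectors problem} we are given $k$ lists of $n$ vectors from $\{0,1\}^\delta$, where $\delta=\lceil\log^2n\rceil$. A selection of one vector per list is \emph{orthogonal} if in every coordinate some selected vector is $0$. The task is to decide whether such a selection exists. Under SETH, this cannot be done in time $O(n^{k-\varepsilon})$ for any $k\ge2$ and $\varepsilon>0$ \cite{Williams,VVW}.

\subsubsection{Proof of Theorem~\ref{thm:time}(a).}
Let $k=k_e+k_s+k_c$, let $I_e,I_s,I_c$ have $k_e,k_s,k_c$ positions, and let all $n_i$ equal $n$. A word $x$ then selects one vector from each list. Put $R=Z-1=n^{k_c}-1$ and $B=2\delta$.

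Each $j$ again has two moves, and claims that are not mentioned are trivial. The move $\st{pass}$ leads to a question whose single answer has prize $2\delta-1$. The move $\st{play}$ draws a coordinate $t$ uniformly. If a vector selected by $j$ is $0$ at $t$, it leads to a question whose single answer has prize $2\delta$. Otherwise it leads to a question $q_t$. This question has one answer of prize $0$. In addition, whenever $i\in I_e\cup I_c$ and vector $u$ of list $i$ is $0$ at $t$, it has an answer of prize $2\delta$ that claims ``$x_i=u$''.

For a word $x$, playing is worth twice the number of coordinates in which some selected vector is $0$. So $\val(x)=2\delta$ if the selection is orthogonal, and $\val(x)=2\delta-1$ otherwise. By Lemma~\ref{lem:quiz}, an orthogonal selection exists exactly if some resilient scheduler has availability at least
\[
    A_0+\frac\rho5\bigl(2\delta-1+n^{-k}\bigr).
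\]

There are $n^{k_e}$ errors, and \eqref{eq:size} gives $n^{k_s}\le|\cM_\cQ|=O(\delta n^{k_s})$. The costs, the payoffs and a common denominator of all probabilities and of the threshold are polynomial in $n$. Hence the instance is $d$-shallow for a constant $d$. It can be built in time $n^{k_s+o(1)}$, and $|\Err|\cdot|\cM_\cQ|\cdot(R{+}1)=n^{k+o(1)}$. An algorithm as in the theorem would thus solve the $k$-orthogonal vectors problem in time $n^{k_s+o(1)}+n^{k(1-\varepsilon)+o(1)}$. Since $k_s<k$, this contradicts SETH.
\qed

\appendix

\section{Proof of Lemma~\ref{lem:rect}}\label{app:rect}

There are $\prod_in_i2^{n_i-1}$ pairs without hits. So it suffices to show that an admissible rectangle $\mathcal A\times\mathcal B$ contains at most $\prod_i2^{n_i}$ of them. As in \cite{KW}, we use induction on the number $k$ of positions. For $k=0$ there is only one pair.

Let $k\ge1$, and write $x'$ and $F'$ for tuples over the first $k-1$ positions. For $T\subseteq X_k$ put
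\begin{align*}
  \mathcal A_T&=\{x' : (x',u)\in\mathcal A\text{ for some }u\notin T\},\\
  \mathcal B_T&=\{F' : (F',H)\in\mathcal B\text{ for some }H\subseteq T\}.
\end{align*}
Every pair in $\mathcal A_T\times\mathcal B_T$ extends to a pair in $\mathcal A\times\mathcal B$ with the same number of hits. So $\mathcal A_T\times\mathcal B_T$ is admissible.

Fix a pair $(x',F')$ without hits, and let $U=\{u:(x',u)\in\mathcal A\}$ and $\mathcal H=\{H:(F',H)\in\mathcal B\}$. The pair has $|U|\cdot|\mathcal H|$ extensions in $\mathcal A\times\mathcal B$. By admissibility, every $H\in\mathcal H$ is disjoint from $U$. For $(u,H)\in U\times\mathcal H$ let
\[
    T\ =\ H\cup(U\setminus\{u\}).
\]
Then $u\notin T$ and $H\subseteq T$, so $(x',F')\in\mathcal A_T\times\mathcal B_T$. The set $T$ determines $(u,H)$, because $H=T\setminus U$ and $\{u\}=U\setminus T$. Hence $(x',F')$ lies in at least $|U|\cdot|\mathcal H|$ of the rectangles $\mathcal A_T\times\mathcal B_T$.

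Now sum over all $(x',F')$ without hits. The number of pairs without hits in $\mathcal A\times\mathcal B$ is at most the sum of the corresponding numbers for the $2^{n_k}$ rectangles $\mathcal A_T\times\mathcal B_T$. By induction this is at most $2^{n_k}\prod_{i<k}2^{n_i}$.
\qed

\section{Proof of Theorem~\ref{thm:time}(b)}

We discard unreachable states. In a $d$-shallow instance, every repair ends surely and no error follows another. So the behavior after each path to an error can be optimized separately.

For the existence problem, one backward induction over the pairs of a state and an accumulated cost, capped at $R+1$, gives the maximal probability of being on time for all errors at once. It takes $O(|\cM|(R{+}1))$ operations on numbers with $O(\log|\cM|)$ bits. A second backward pass decides whether the errors for which this probability is below $\wp$ can be avoided surely.

To compute $\Avail^{\max}$, let $U$ be the $d$-th power of the common denominator, and let $V=|\cM|^d$ bound the payoffs. Fix an error $e$. A scheduler started in $e$ yields a pair $(p,v)$, where $p$ is the probability of being on time and $v$ is the availability. These pairs form the convex hull of the pairs of deterministic schedulers, whose coordinates are multiples of $1/U$. We want the largest $v$ subject to $p\ge\wp$, which we call the value of $e$.

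For $\lambda\ge0$, a backward induction as above finds the pair $(p(\lambda),v(\lambda))$ that maximizes $v+\lambda p$, with ties broken towards larger $p$. The function $p(\lambda)$ is non-decreasing. It jumps only at fractions that are at most $UV$ and have denominator at most $U$, so distinct jumps are at least $U^{-2}$ apart.

If $p(0)\ge\wp$, the value of $e$ is $v(0)$. If $p(UV)<\wp$, the constraint cannot be met, and we set the value to $-\infty$. Otherwise, $O(\log|\cM|)$ bisection steps give $\lambda<\lambda'$ with $p(\lambda)<\wp\le p(\lambda')$ and $\lambda'-\lambda<U^{-2}$. There is exactly one jump $\lambda^*$ in $(\lambda,\lambda']$, and the pairs for $\lambda$ and $\lambda'$ both maximize $v+\lambda^*p$. Their convex combination with $p=\wp$ therefore gives the value of $e$. It is a fraction with $O(\log|\cM|)$ bits. Doing this for all errors takes the claimed time.

Finally, treat each error as a terminal state with its value, and compute $\Avail^{\max}$ by backward induction on the part of $\cM$ before the errors. The product of $U$ and the denominators of the finite values serves as a common denominator. This step takes $O(|\cM|)$ arithmetic operations on numbers with $O(|\Err|\log|\cM|)$ bits, which is within the bound.
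\qed

\end{document}
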